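\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rf}{\mathsf{ref}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\kl}{D_{\mathsf{KL}}}
\newcommand{\nl}{\mathsf{NL}}
\newcommand{\mc}{\mathsf{MC}}
\newcommand{\MP}{\mathsf{P}}
\newcommand{\MQ}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{A Cube-Root Law for the Stability of Markov Chain Alignment}
\author{Claude}
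\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly Markov Chain from Human Feedback (MCHF) can amplify an error in the pairwise utility $U$. Koriyama and Liang, who introduced the method, proved that its stationary distribution is $O(e^{2R})$-Lipschitz on the set $\|U\|_\oplus\le R$ of utilities within distance $R$ of an additive one. We show that the optimal constant is $\Theta(e^{2R/3})$, and that it is $\Theta(e^{R/3})$ for antisymmetric utilities. In the example that gives the lower bound, adding an exponentially small scalar reward moves almost all the mass of MCHF, while Nash Learning from Human Feedback (NLHF) barely moves. The matching upper bound holds on every state space and controls the log-density uniformly. It comes from a dimension-free perturbation theorem for Markov chains: if the transition weights lie between $1$ and $M$, relative errors are amplified by at most $O(M^{1/3})$, although the mixing time can be of order $M$. Finally, we show that this law fails before equilibrium. A finite MCHF iterate can be exponentially more sensitive than any stationary distribution in the same class.
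\end{abstract}

\tableofcontents

\section{Introduction}
The preferences used to align a generative model are estimated from data, and the estimate changes when more data arrive. An alignment method is therefore useful only to the extent that its output tolerates errors in its input. This paper finds the exact order of that tolerance for a recently proposed Markovian method.

\subsection{Markov Chain from Human Feedback (MCHF)}
Let $\mu_\rf$ be a reference distribution on a space $\mathcal X$ of outputs, and let the bounded function $U(x,y)$ measure how much $y$ is preferred to $x$. Koriyama and Liang \cite{KL} take as the aligned model the stationary distribution $\mu_\mc(U)$ of the kernel
\[
 \MP_U(x,dy)\propto \exp(U(x,y))\,\mu_\rf(dy).
\]
They compare it with the NLHF solution $\mu_\nl(U)$ of \cite{Munos}, which is the maximizer in
\[
 \max_\mu\min_\nu\ \iint U(x,y)\,\nu(dx)\mu(dy)-\kl(\mu\mid\mu_\rf)+\kl(\nu\mid\mu_\rf).
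\]
Their guarantees are expressed through the seminorm $\|U\|_\oplus=\inf_{g,f}\|U-g\oplus f\|_\infty$, where $g,f$ are bounded and $(g\oplus f)(x,y)=g(x)+f(y)$. In particular, for $\|U\|_\oplus,\|\hat U\|_\oplus\le R$ they prove
\begin{equation}\label{eq:lip}
 d_\tv\bigl(\mu_\mc(U),\mu_\mc(\hat U)\bigr)\le C_R\|U-\hat U\|_\infty
\end{equation}
with $C_R=\frac12e^{2R}$ for large $R$ \cite[Section 4.4 and Appendix D.2]{KL}. Their constant for NLHF is $O(1+R^6)$, and a monotonicity argument shows that it can be replaced by $1$ \cite[Lemma 3]{ZCJ}. These results leave open whether the constant for MCHF has to grow at all and, if so, how fast.

\subsection{Perturbation theory of Markov chains}
A perturbation of $U$ of size $\eps$ changes each transition probability by a factor of at most $e^{2\eps}$. Two kinds of general bounds apply to such a change.

The first kind uses the mixing time. The classical estimates are linear in it \cite{Mit,RSQ}, and \eqref{eq:lip} is of this type. Lin, Liu and Smith \cite{LLS} obtained a square-root dependence for Gibbs samplers of graphical models. A square root is also easy to obtain for MCHF. By the chain rule for KL divergence and Pinsker's inequality, $t$ steps of the two chains from a common start differ by $O(\eps\sqrt t)$. Taking $t$ of order $e^{2R}$ gives $C_R=O(e^R)$.

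The second kind uses the number $m$ of states. O'Cinneide \cite{OC} showed that relative errors are amplified by $O(m)$, however slowly the chain mixes. Owen and Horowitz \cite{OH} replace $m$ by the number of states whose outgoing rates are perturbed, and Thiede, Van Koten and Weare \cite{TVW} give entrywise bounds in terms of hitting probabilities of the given chain. For a generative model $m$ is enormous or infinite, and these results do not give the worst case as a function of $R$.

\subsection{Our contribution: a cube-root law}
The table shows the order of the constant $C_R$ in \eqref{eq:lip}.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Bound in \cite{KL} & Square-root argument & Optimal (this paper)\\
\midrule
general $U$ & $O(e^{2R})$ & $O(e^{R})$ & $\Theta(e^{2R/3})$\\
antisymmetric $U$ & $O(e^{2R})$ & $O(e^{R})$ & $\Theta(e^{R/3})$\\
\bottomrule
\end{tabular}
\end{center}

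\paragraph{Matching lower and upper bounds.}
We construct a utility for which MCHF and NLHF both equal $\mu_\rf$, but an exponentially small reward moves nearly all the mass of MCHF to either half of the space (Theorem \ref{thm:lower}). We then prove that no utility is more sensitive, even when the change is measured by the largest log-likelihood ratio (Theorem \ref{thm:upper}). This upper bound is the main technical part of the paper. The two results determine the modulus of continuity up to absolute constants, jointly in $R$, the size of the error and the number of outputs (Corollary \ref{cor:modulus}).

\paragraph{Iterates can be less stable than their limit.}
In \cite{KL}, the estimate \eqref{eq:lip} is deduced from a bound on the iterates $\mu_\rf\MP_U^t$ that is uniform in $t$. No such bound can give the optimal constant. We construct iterates that amplify an error by a factor of order $e^{7R/10}$, or $e^{7R/20}$ in the antisymmetric case (Theorem \ref{thm:iterates}).

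\paragraph{Ideas taken from earlier work.}
Our examples are built from counters that detect the bias of a coin, a device that goes back to Hellman and Cover \cite{HC}. An exponent $1/3$ also occurs in the coin problem for branching programs \cite{BGZ}, a different model whose results we do not use. The upper bound starts from the Poisson equation, as in Schweitzer \cite{Sch}, and sweeps over the level sets of its solution, as in the analysis of electrical routing \cite{KM,FKGS}. The routing bounds use the expansion of an undirected graph. We replace expansion by a relation between the flow across many level sets and the mass between them (Lemma \ref{lem:mass}), which needs no reversibility.

\paragraph{Notation.}
Utilities belong to $L^\infty(\mu_\rf\otimes\mu_\rf)$, and $p_\mc(U)=d\mu_\mc(U)/d\mu_\rf$. We call $U$ antisymmetric if $U(x,y)=-U(y,x)$. We write $\MP h(x)=\int\MP(x,dy)h(y)$ and $\osc h=\sup h-\inf h$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

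\section{Definition of the range: a common parameter for both cases}\label{sec:range}
The general and the antisymmetric case can be treated together by adding one constraint to the infimum that defines $\|U\|_\oplus$.

\begin{definition}
The \emph{range} of a utility $U$ is
\[
 \kappa(U)=\inf\bigl\{\|V\|_\infty:\ V=U-g\oplus f,\ \ V(x,y)+V(y,x)\ge0\text{ a.e.}\bigr\}.
\]
\end{definition}

Subtracting $g\oplus f$ leaves the Markov kernel unchanged if $\mu_\rf$ is tilted by $e^f$ at the same time. The constraint normalizes the weights $e^V$ so that the two directions of every pair have geometric mean at least $1$. Thus $e^{\kappa(U)}$ compares the strongest transition with the weakest two-way connection.

\begin{proposition}\label{prop:range}
For every $U$ we have $\|U\|_\oplus\le\kappa(U)\le2\|U\|_\oplus$. If $U$ is antisymmetric, then $\kappa(U)=\|U\|_\oplus$.
\end{proposition}

\begin{example}[Two standard utilities]\label{ex:links}
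Let $\mathcal P(x\prec y)=1-\mathcal P(y\prec x)$ be the probability that $y$ is preferred to $x$. If $U=\lambda^{-1}(\mathcal P-1/2)$ as in \cite{Munos}, then $\kappa(U)\le1/(2\lambda)$. If $U$ is the logit of $\mathcal P$ and $\delta\le\mathcal P\le1-\delta$, then $e^{\kappa(U)}\le1/\delta$.
\end{example}

\section{Sharp Stability of MCHF}\label{sec:main}

\subsection{Lower bound: a counter made of preferences}\label{sec:lower}
Both of our examples follow one recipe. Take a finite directed graph on $\mathcal X$ without loops or $2$-cycles, with adjacency matrix $A$, and a feature $s:\mathcal X\to\{-1,0,1\}$. Given $R\ge0$, consider the two cases
\begin{equation}\label{eq:cases}
\begin{aligned}
 &\text{general:} & U_0(x,y)&=R\,(2A(x,y)-1), & M&=e^{2R},\\
 &\text{antisymmetric:} & U_0(x,y)&=R\,(A(x,y)-A(y,x)), & M&=e^{R}.
\end{aligned}
\end{equation}
In either case an arrow has at least $M$ times the weight of a non-arrow. We perturb $U_0$ by the scalar reward $\theta s$:
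\begin{equation}\label{eq:Utheta}
 U_\theta(x,y)=U_0(x,y)+\theta\,(s(y)-s(x)).
\end{equation}
Then $\|U_\theta\|_\oplus\le R$ for every $\theta$, and $\|U_\theta-U_{\theta'}\|_\infty\le2|\theta-\theta'|$.

For the first example, let $\mu_\rf$ be uniform on $\mathcal X=\{0,\dots,n-1\}\times\{-1,1\}\times\mathbb Z_3$, and let the feature be the second coordinate. The arrows are
\[
 (i,s,a)\to([i+s],\,s',\,a+1),\qquad s'\in\{-1,1\},
\]
where $[\,\cdot\,]$ denotes the nearest point of $\{0,\dots,n-1\}$. The first coordinate is a counter that adds up the features seen so far. The third coordinate rules out loops and $2$-cycles. Let $H=\{(i,s,a):i>(n-1)/2\}$.

\begin{theorem}[Exponential sensitivity]\label{thm:lower}
In either case of \eqref{eq:cases}, let $2\le n\le M^{1/3}$. Then $\mu_\mc(U_0)=\mu_\nl(U_0)=\mu_\rf$, and for $0<\theta\le1$,
\[
 \mu_\mc(U_\theta)(H)\ge1-\frac{50}{n\theta},\qquad
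 \mu_\mc(U_{-\theta})(H)\le\frac{50}{n\theta}.
\]
\end{theorem}

The exponent can be read off from the example. A counter with $n$ levels detects a bias of order $1/n$, and it needs about $n^2$ steps to do so. At each step the chain ignores the arrows with probability of order $n/M$, which erases the count. So the counter works as long as $n^3$ is at most of order $M$.

\subsection{Upper bound: no chain does better than the counter}\label{sec:upper}
A general utility has much more freedom than this example. It can use infinitely many states, a very uneven reference measure and many time scales at once. None of this increases the sensitivity by more than a constant factor.

\begin{theorem}[Cube-root law]\label{thm:upper}
On every probability space and for all utilities $U,\hat U$,
\[
 \bigl\|\log p_\mc(\hat U)-\log p_\mc(U)\bigr\|_\infty\le C\,e^{\kappa(U)/3}\,\|\hat U-U\|_\infty .
\]
\end{theorem}

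The left-hand side dominates the total variation distance, and it also controls the relative error of rare events. Only the range of $U$ appears, so an estimate $\hat U$ of an antisymmetric utility need not be antisymmetric. For the logit utility of Example \ref{ex:links}, the constant of order $\delta^{-2}$ in \eqref{eq:lip} becomes $O(\delta^{-1/3})$.

Theorem \ref{thm:upper} follows from an $L^1$ inequality between the increments of a function and its drift.

\begin{theorem}[Gradient inequality]\label{thm:gradient}
Let $\mu$ be a probability measure, and let $K$ be a measurable function such that
\begin{equation}\label{eq:adm}
 0<K(x,y)\le M\quad\text{and}\quad K(x,y)K(y,x)\ge1\qquad\text{for all }x,y.
\end{equation}
Let $\pi$ be the stationary distribution of $\MP(x,dy)\propto K(x,y)\mu(dy)$. Then every bounded measurable $h$ satisfies
\[
 \iint|h(y)-h(x)|\,\pi(dx)\MP(x,dy)\le C M^{1/3}\,\|h-\MP h\|_{L^1(\pi)}.
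\]
\end{theorem}

Condition \eqref{eq:adm} holds in particular for every matrix with entries in $[1,M]$. For the random walk on such a matrix, Theorem \ref{thm:upper} is O'Cinneide's bound with the number of states replaced by $M^{1/3}$.

We can now describe the worst case completely. Let $\omega(R,m,\eps)$ be the supremum of $d_\tv(\mu_\mc(U),\mu_\mc(\hat U))$ over all probability spaces with at most $m$ points and all utilities with $\|U\|_\oplus,\|\hat U\|_\oplus\le R$ and $\|U-\hat U\|_\infty\le\eps$. The value $m=\infty$ means that the space is arbitrary. Define $\omega_{\mathsf{as}}$ in the same way with $U$ and $\hat U$ antisymmetric.

\begin{corollary}[Modulus of continuity]\label{cor:modulus}
For all $R\ge0$, $2\le m\le\infty$ and $\eps>0$,
\[
 \omega(R,m,\eps)\asymp\min\bigl\{1,\ \eps m,\ \eps e^{2R/3}\bigr\},\qquad
 \omega_{\mathsf{as}}(R,m,\eps)\asymp\min\bigl\{1,\ \eps m,\ \eps e^{R/3}\bigr\}.
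\]
The lower bounds hold even if $\hat U-U$ is required to be additive.
\end{corollary}

\subsection{Finite iterates}\label{sec:iterates}
One might expect early stopping to help, since errors then have less time to accumulate. In the worst case it has the opposite effect.

\begin{theorem}[Failure of the cube-root law for iterates]\label{thm:iterates}
In either case of \eqref{eq:cases}, and for all sufficiently large $R$, there are a finite probability space, utilities $U=U_\theta$ and $\hat U=U_{-\theta}$ of the form \eqref{eq:Utheta}, and a time $t\le M^{3/4}$ such that
\[
 \|U-\hat U\|_\infty\le CM^{-7/20}
 \qquad\text{and}\qquad
 d_\tv\bigl(\mu_\rf\MP_U^t,\ \mu_\rf\MP_{\hat U}^t\bigr)\ge\frac23 .
\]
\end{theorem}

By Theorem \ref{thm:upper}, the stationary distributions of these two chains are within $CM^{-1/60}$ of each other. The chains thus start together, separate, and come together again. The construction stores the count in the \emph{time} at which the chain completes its laps around a long cycle. One small vote counter can then be reused in every lap, whatever the running total. An observer who knows $t$ can read the total from the position on the cycle, but the stationary distribution has lost this information.

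\section{Consequences for the comparison of MCHF with NLHF}\label{sec:compare}

\subsection{Robustness perspective}
For NLHF there is no amplification. The next bound is known: on finite spaces it follows from \cite[Lemma 3]{ZCJ}, and \cite{HGMR} uses the same monotonicity principle. We include the short proof for completeness.

\begin{proposition}\label{prop:nl}
For all $U,\hat U$, we have $d_\tv(\mu_\nl(U),\mu_\nl(\hat U))\le\|U-\hat U\|_\infty$.
\end{proposition}

Take $n=\lfloor M^{1/3}\rfloor$ in Theorem \ref{thm:lower}, and let $R\to\infty$ with $\theta\to0$ and $n\theta\to\infty$. The two NLHF solutions for $U_{\pm\theta}$ approach $\mu_\rf$, while the distance between the two MCHF solutions tends to $1$. So the first-order agreement of the two methods near additive antisymmetric utilities \cite{KL} does not extend to other utilities, even those at which the two methods coincide.

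The example needs no inconsistent annotators.

\begin{proposition}\label{prop:six}
There are six strict rankings of $\mathcal X$ for which the antisymmetric utility of Theorem \ref{thm:lower} equals $U_0=6R\,(\mathcal P-1/2)$. Here $\mathcal P(x\prec y)$ is the fraction of rankings that place $y$ above $x$, and $\mathcal P(x\prec x)=1/2$.
\end{proposition}

The instability also arises when the preferences are known exactly. The kernel $\MP_{U_\theta}$ is the MCHF kernel of the fixed utility $U_0$ with reference measure proportional to $e^{\theta s}\mu_\rf$. Hence two reference models with likelihood ratio $1+O(e^{-R/3})$ everywhere, aligned to the same six annotators, can give MCHF models at distance $0.99$.

\subsection{Statistical perspective}
The same example limits what any estimator can learn from comparisons.

\begin{corollary}\label{cor:samples}
In the antisymmetric case of Theorem \ref{thm:lower}, let $n=\lfloor e^{R/3}\rfloor\ge200$ and $\theta=200/n$. A learner knows that $U\in\{U_\theta,U_{-\theta}\}$. It chooses $N$ pairs $(x,y)$ adaptively, and for each it observes an independent comparison that $y$ wins with probability $(1+e^{-U(x,y)})^{-1}$. Suppose that under both utilities, with probability at least $3/4$, it outputs a distribution at total variation distance less than $1/4$ from $\mu_\mc(U)$. Then $N\ge c\,e^{2R/3}$.
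\end{corollary}

For the same pair of utilities, $\mu_\rf$ is within $O(e^{-R/3})$ of $\mu_\nl(U)$, so NLHF needs no comparisons.

\section{Discussion}
The worst-case sensitivity of MCHF is the cube root of the ratio $e^{\kappa(U)}$ between its strongest transition and its weakest two-way connection. This is far less than the contraction estimate suggests. It is still exponential in the non-transitive part of the utility, whereas the sensitivity of NLHF is bounded.

These are worst-case results. We have not optimized the absolute constants, and the one in Theorem \ref{thm:upper} is large, so the bound of \cite{KL} remains better for small $R$. We also do not know whether learned preference models contain structures like our counter. The main mathematical question left open is the optimal constant for the iterates, uniformly in $t$. Theorem \ref{thm:iterates} shows that its exponent exceeds $1/3$, but we do not claim that $7/20$ is optimal.

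\appendix

\section{Proof for Section \ref{sec:range}}
\subsection{Proof of Proposition \ref{prop:range}}
The inequality $\|U\|_\oplus\le\kappa(U)$ holds by definition. Let $V=U-g\oplus f$ be arbitrary. The function $V+\|V\|_\infty$ is nonnegative, differs from $U$ by an additive function, and has norm at most $2\|V\|_\infty$. Hence $\kappa(U)\le2\|U\|_\oplus$. If $U$ is antisymmetric and $r=(f-g)/2$, then
\[
 \tfrac12\bigl(V(x,y)-V(y,x)\bigr)=U(x,y)-\bigl(r(y)-r(x)\bigr).
\]
This function satisfies the constraint with equality and has norm at most $\|V\|_\infty$. Hence $\kappa(U)\le\|U\|_\oplus$. \qed

\section{Proof for Section \ref{sec:lower}}
We first bound the probability that the chain ignores the arrows. Let $\Gamma(x)$ be the set of out-neighbors of $x$.

\begin{lemma}\label{lem:embed}
In the setting of \eqref{eq:cases}--\eqref{eq:Utheta}, suppose that $\mu_\rf(\Gamma(x))>0$ for all $x$, and that $s$ has $\mu_\rf$-integral zero over $\mathcal X$ and over every $\Gamma(x)$. Let $|\theta|\le1$. Then $\MP_{U_\theta}(x,\cdot)$ conditioned on $\Gamma(x)$ is $\MQ_\theta(x,y)\propto A(x,y)e^{\theta s(y)}\mu_\rf(y)$, and
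\[
 \MP_{U_\theta}\bigl(x,\Gamma(x)^c\bigr)\le\frac{2}{M\mu_\rf(\Gamma(x))}.
\]
\end{lemma}
\begin{proof}
We have $\MP_{U_\theta}(x,y)\propto W(x,y)e^{\theta s(y)}\mu_\rf(y)$, where $W=M$ on arrows and $W\le1$ elsewhere. This gives the first claim. The weight of $\Gamma(x)$ is at least $M\mu_\rf(\Gamma(x))$ by Jensen's inequality. Since $e^{\theta s}\le\cosh\theta+s\sinh\theta$, the weight of its complement is at most $\int e^{\theta s}d\mu_\rf\le\cosh\theta\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Every $j\in\{0,\dots,n-1\}$ equals $[i+s]$ for exactly two pairs $(i,s)$. So every vertex has two incoming and two outgoing arrows, and both $U_0$ and $\exp(U_0)$ have constant row and column sums. It follows that $\MP_{U_0}$ is doubly stochastic, and that the uniform distribution is each NLHF player's regularized best response to the uniform distribution. This proves the first claim.

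Let $(X,Y)$ be one step of the stationary chain for $U_\theta$, and let $G$ be the event that the step follows an arrow. By Lemma \ref{lem:embed}, $\Pr(G^c)\le\alpha:=6n/M$. Put $d(i,s,a)=n-1-i$. Given $X$ and $G$, the value $d(Y)$ is determined and $s(Y)$ has mean $\tanh\theta$. Therefore
\begin{equation}\label{eq:corr}
 \E\bigl[(s(Y)-\tanh\theta)\,d(Y)\bigr]\ge-2n\alpha .
\end{equation}
On $G$ we have $d(Y)^2\le(d(X)-s(X))^2$, including at the two ends of the counter. Hence
\[
 \E\,d(Y)^2\le\E\,d(X)^2-2\E[s(X)d(X)]+1+\alpha n^2 .
\]
Since $X$ and $Y$ have the same law, this and \eqref{eq:corr} give
\[
 2\tanh\theta\cdot\E\,d(X)\le1+\alpha n^2+4\alpha n\le1+18n^3/M\le19 .
\]
Outside $H$ we have $d\ge(n-1)/2\ge n/4$. By Markov's inequality and $\tanh\theta\ge0.76\,\theta$ on $[0,1]$,
\[
 \mu_\mc(U_\theta)(H^c)\le\frac{38}{n\tanh\theta}\le\frac{50}{n\theta}.
\]
The map $(i,s,a)\mapsto(n-1-i,-s,a)$ preserves the graph, exchanges $U_\theta$ and $U_{-\theta}$, and sends $H$ into $H^c$. This gives the bound for $U_{-\theta}$. \qed

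\section{Proof for Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{thm:gradient}}
We may assume $M\ge2$. By \eqref{eq:adm}, both $K$ and $Z(x)=\int K(x,y)\mu(dy)$ take values in $[M^{-1},M]$. So the transition density $K(x,y)/Z(x)$ takes values in $[M^{-2},M^2]$. The lower bound gives
\begin{equation}\label{eq:doeblin}
 \osc(\MP h)\le(1-M^{-2})\osc h,\qquad\text{and hence}\qquad \osc h\le M^2\osc(h-\MP h).
\end{equation}
In particular $\pi$ exists and is unique. Its density with respect to $\mu$ is $p(y)=\int\pi(dx)K(x,y)/Z(x)$, which also lies in $[M^{-2},M^2]$.

\paragraph{The stationary flow.}
Let $F(dx,dy)=\pi(dx)\MP(x,dy)$, and write $F(A,B)=F(A\times B)$. Both marginals of $F$ equal $\pi$, so
\begin{equation}\label{eq:balance}
 F(A,A^c)=F(A^c,A)\qquad\text{for every measurable }A.
\end{equation}
Define a function $\psi$ and a finite measure $\sigma$ by
\[
 \psi=\tfrac12\log(p/Z),\qquad\sigma(dx)=e^{\psi(x)}\mu(dx).
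\]
Then $|\psi|\le\frac32\log M$ and $F(dx,dy)=K(x,y)e^{\psi(x)-\psi(y)}\sigma(dx)\sigma(dy)$. The two conditions in \eqref{eq:adm} now give
\begin{align}
 F(dx,dy)&\le Me^{\psi(x)-\psi(y)}\sigma(dx)\sigma(dy),\label{eq:Fup}\\
 F(A,B)+F(B,A)&\ge2\sigma(A)\sigma(B),\label{eq:Flow}
\end{align}
where \eqref{eq:Flow} uses the inequality of arithmetic and geometric means.

\paragraph{Reduction to bounded oscillation.}
By homogeneity, it suffices to bound $\int|h(y)-h(x)|\,dF$ by $CM^{1/3}$ when $g=h-\MP h$ satisfies $\|g\|_{L^1(\pi)}\le1$. Write $h=g+h_1$ with $h_1=\MP h$. The term $g$ contributes at most $2$ to the integral. The function $h_1-\MP h_1=\MP g$ has $L^1(\pi)$ norm at most $1$, and $|\MP g|\le M^2\int|g|\,d\mu\le M^4$. By \eqref{eq:doeblin}, $\osc h_1\le2M^6$. Replacing $h$ by $h_1$, we assume from now on that
\begin{equation}\label{eq:normal}
 \|h-\MP h\|_{L^1(\pi)}\le1,\qquad\osc h\le2M^6 .
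\end{equation}

\paragraph{Level sets.}
For $u\in\R$, let $\phi(u)=F(\{h\le u\},\{h>u\})$ be the upward flow across level $u$. It vanishes outside $[\inf h,\sup h]$. By \eqref{eq:balance} it equals the downward flow, so Fubini's theorem gives
\begin{equation}\label{eq:coarea}
 \int|h(y)-h(x)|\,dF=2\int_\R\phi(u)\,du .
\end{equation}
We use two lemmas, which are proved below. The first says that a long interval of levels cannot have much $\sigma$-mass on both sides. The second says that many separated levels with comparable flow enclose much $\sigma$-mass.

\begin{lemma}\label{lem:gap}
For $a<b$, each of the three quantities
\[
 F(\{h\le a\},\{h>b\}),\qquad F(\{h>b\},\{h\le a\}),\qquad\sigma(h\le a)\,\sigma(h>b)
\]
is at most $\frac1{2(b-a)}$.
\end{lemma}

\begin{lemma}\label{lem:mass}
Let $\lambda>0$ and $n\ge12\log M$. Suppose that $u_0<\dots<u_n$ satisfy $u_j-u_{j-1}\ge2/\lambda$ for $1\le j\le n$ and $\lambda<\phi(u_j)\le2\lambda$ for $0\le j\le n$. Then
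\[
 \sigma(u_0<h\le u_n)\ge e^{-16}\,n\sqrt{\lambda/M}.
\]
\end{lemma}

\paragraph{Counting levels at each scale.}
For $1\le k\le k_0:=\lceil6\log_2M\rceil$, let $L_k=\{u:2^{-k}<\phi(u)\le2^{1-k}\}$. Let $N_k$ be the largest size of a subset of $L_k$ whose points are at least $2^{k+1}$ apart. By maximality, $L_k$ is covered by $N_k$ intervals of length $2^{k+2}$, so $\int_{L_k}\phi\le8N_k$. The levels outside all the $L_k$ have $\phi\le M^{-6}$, and by \eqref{eq:normal} they contribute at most $2$. Thus
\begin{equation}\label{eq:sumN}
 \int_\R\phi\le2+8\sum_{k=1}^{k_0}N_k .
\end{equation}
Call $k$ \emph{large} if $N_k\ge100\log M$. The other indices contribute at most $C\log^2M\le CM^{1/3}$ to the sum. If there is no large index, we are done.

For a large $k$, put $m_k=\lfloor(N_k-1)/4\rfloor$, so that $m_k\ge N_k/8\ge12\log M$. Choose points $u_0<\dots<u_{4m_k}$ of $L_k$ that are at least $2^{k+1}$ apart. Call the four intervals $(u_{im_k},u_{(i+1)m_k}]$, $0\le i\le3$, the \emph{$k$-blocks}, and call $u_{2m_k}$ their center. Each $k$-block has length at least $m_k2^{k+1}$. By Lemma \ref{lem:mass}, its preimage under $h$ has $\sigma$-mass at least $e^{-16}m_k2^{-k/2}M^{-1/2}$.

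\paragraph{Interaction between two scales.}
Let $k$ and $l$ be large, possibly equal. If the center for $k$ is at most the center for $l$, then the third $l$-block has the first $k$-block on its left and the fourth $l$-block on its right. Otherwise, the second $l$-block has the first $l$-block on its left and the fourth $k$-block on its right. In both cases, apply Lemma \ref{lem:gap} to the endpoints of the $l$-block in the middle. This gives
\[
 e^{-32}\,m_km_l\,2^{-(k+l)/2}M^{-1}\le\frac1{m_l2^{l+2}},
 \qquad\text{and hence}\qquad
 N_kN_l^2\le CM\,2^{(k-l)/2}.
\]
Taking $k=l$ shows that $N_k\le CM^{1/3}$. For $k\le l$, multiplying the two bounds gives
\[
 (N_kN_l)^2\le CM^{4/3}\,2^{-|k-l|/2},
\]
and this inequality is symmetric in $k$ and $l$. Let $k_*$ maximize $N_k$ over the large indices. Then $N_k^4\le(N_kN_{k_*})^2$, so every large $k$ satisfies
\[
 N_k\le CM^{1/3}\,2^{-|k-k_*|/8}.
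\]
The sum of these bounds is at most $CM^{1/3}$. Together with \eqref{eq:coarea} and \eqref{eq:sumN}, this proves the theorem. \qed

\subsubsection{Proof of Lemma \ref{lem:gap}}
We use a discrete form of Tanaka's formula. For $u\in\R$, let
\[
 T_u(x,y)=(h(y)-u)_+-(h(x)-u)_+-\one\{h(x)>u\}\,(h(y)-h(x)).
\]
This equals $(h(y)-u)_+$ if $h(x)\le u$, and $(u-h(y))_+$ if $h(x)>u$. In particular $T_u\ge0$. The marginals of $F$ agree and $h-\MP h$ has $\pi$-mean zero, so
\[
 \int T_u\,dF=\int_{\{h>u\}}(h-\MP h)\,d\pi\le\tfrac12\|h-\MP h\|_{L^1(\pi)}\le\tfrac12 .
\]
Now $T_a\ge b-a$ on $\{h\le a\}\times\{h>b\}$, and $T_b\ge b-a$ on $\{h>b\}\times\{h\le a\}$. This proves the first two bounds. The third follows from them and \eqref{eq:Flow}. \qed

\subsubsection{Proof of Lemma \ref{lem:mass}}
If $\psi$ were constant, \eqref{eq:Fup} would turn a lower bound on the flow directly into a lower bound on $\sigma$. The difficulty is that a step along which $\psi$ decreases can carry a large flow between sets of small mass. We use the fact that in a stationary chain these decreases must be balanced by increases.

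For $1\le i,j\le n$, let $I_i=\{u_{i-1}<h\le u_i\}$, and put
\[
 a_i=\sigma(I_i)\sqrt{M/\lambda},\qquad
 f_{ij}=\frac{F(I_i,I_j)}{\lambda},\qquad
 D_{ij}=\frac1\lambda\int_{I_i\times I_j}(\psi(y)-\psi(x))\,dF .
\]
We must show that $\sum_ia_i\ge e^{-16}n$. Let $B=I_1\cup\dots\cup I_n$.

\paragraph{Step 1: the flows between cells.}
A step that leaves $I_i$ or $B$ crosses one of its two boundary levels. By \eqref{eq:balance},
\begin{equation}\label{eq:exit}
 F(I,I^c)=F(I^c,I)\le4\lambda\qquad\text{for }I\in\{I_1,\dots,I_n,B\}.
\end{equation}
For $1\le i<n$, an upward step across $u_i$ that is not in $I_i\times I_{i+1}$ starts in $\{h\le u_{i-1}\}$ or ends in $\{h>u_{i+1}\}$. By Lemma \ref{lem:gap}, each of these two kinds has flow at most $\lambda/4$. Hence $f_{i,i+1}\ge1/2$. Since $n\ge2$, every cell has positive mass, all the $a_i$ and $f_{ij}$ are positive, and
\begin{equation}\label{eq:total}
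 \sum_{i\ne j}f_{ij}\ge\frac{n-1}2\ge\frac n4 .
\end{equation}
Lemma \ref{lem:gap} also gives $\sum_{j:|j-i|>r}f_{ij}\le\frac1{2r}$ for each $i$ and each integer $r\ge1$, because such a step jumps over $r$ whole cells, upward or downward. Since $\log d\le\sum_{1\le r<d}1/r$, we get
\[
 \sum_{j:j\ne i}f_{ij}\log|j-i|\le\sum_{r\ge1}\frac1{2r^2}=\frac{\pi^2}{12}.
\]
The inequality $\log z\le z$ at $z=1/(d^2f)$ reads $f\log(1/f)\le2f\log d+d^{-2}$. Applying it with $d=|j-i|$ yields
\begin{equation}\label{eq:entropy}
 \sum_{i\ne j}f_{ij}\log\frac1{f_{ij}}\le n\Bigl(\frac{\pi^2}6+\frac{\pi^2}3\Bigr)\le5n .
\end{equation}

\paragraph{Step 2: the change of $\psi$ between cells.}
By Jensen's inequality and \eqref{eq:Fup},
\[
 D_{ij}\le f_{ij}\log\Bigl(\frac1{\lambda f_{ij}}\int_{I_i\times I_j}e^{\psi(y)-\psi(x)}\,dF\Bigr)\le f_{ij}\log\frac{a_ia_j}{f_{ij}} .
\]
We have $\log a\le e^{13}a-14$ for all $a>0$, and $\sum_{j:j\ne i}(f_{ij}+f_{ji})\le8$ by \eqref{eq:exit}. With \eqref{eq:total} and \eqref{eq:entropy}, this gives
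\begin{equation}\label{eq:off}
 \sum_{i\ne j}D_{ij}\le8e^{13}\sum_ia_i-28\sum_{i\ne j}f_{ij}+5n\le8e^{13}\sum_ia_i-2n .
\end{equation}

\paragraph{Step 3: the change of $\psi$ inside a cell.}
The flow $f_{ii}$ may be very large, so we sweep over the levels of $\psi$ and use cancellation. Fix $i$. For $v\in\R$, let $S_v^-=I_i\cap\{\psi\le v\}$ and $S_v^+=I_i\cap\{\psi>v\}$. By Fubini's theorem,
\[
 \lambda D_{ii}=\int_\R\beta(v)\,dv,\qquad\text{where}\quad\beta(v)=F(S_v^-,S_v^+)-F(S_v^+,S_v^-).
\]
We bound $\beta(v)$ in two ways. First, \eqref{eq:balance} for the set $S_v^+$ gives
\[
 F(S_v^-,S_v^+)\le F\bigl((S_v^+)^c,S_v^+\bigr)=F(S_v^+,S_v^-)+F(S_v^+,I_i^c).
\]
So $\beta(v)\le4\lambda$ by \eqref{eq:exit}. Second, put $q(v)=\int_{I_i}e^{-|\psi-v|}\,d\sigma$. By \eqref{eq:Fup},
\[
 \beta(v)\le M\int_{S_v^-}e^{\psi-v}\,d\sigma\int_{S_v^+}e^{v-\psi}\,d\sigma\le\frac M4\,q(v)^2 ,
\]
since the two integrals add up to $q(v)$. The geometric mean of the two bounds gives $\beta(v)\le\sqrt{\lambda M}\,q(v)$. As $\int_\R q=2\sigma(I_i)$, we obtain
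\begin{equation}\label{eq:diag}
 D_{ii}\le2a_i .
\end{equation}

\paragraph{Step 4: the total change of $\psi$.}
The marginals of $F$ agree, so $\int_{\mathcal X\times B}\psi(y)\,dF=\int_{B\times\mathcal X}\psi(x)\,dF$. Using \eqref{eq:exit} and $|\psi|\le\frac32\log M$, we find
\[
 \sum_{i,j}D_{ij}=\frac1\lambda\Bigl(\int_{B\times B^c}\psi(x)\,dF-\int_{B^c\times B}\psi(y)\,dF\Bigr)\ge-12\log M\ge-n .
\]
Comparing this with \eqref{eq:off} and \eqref{eq:diag} gives $n\le(8e^{13}+2)\sum_ia_i\le e^{16}\sum_ia_i$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Let $E=\hat U-U$, $\eps=\|E\|_\infty$ and $\kappa=\kappa(U)$. Choose $V=U-g\oplus f$ with $|V|\le\kappa+1$ and $V(x,y)+V(y,x)\ge0$. After a change on a symmetric null set, which does not affect the stationary distributions, these inequalities and $|E|\le\eps$ hold everywhere. Let $\mu$ be the probability measure proportional to $e^f\mu_\rf$. For $0\le t\le1$, let $\pi_t$ be the stationary distribution of
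\[
 \MP_t(x,dy)\propto K_t(x,y)\mu(dy),\qquad K_t=\exp(V+tE+1).
\]
Then $\pi_0=\mu_\mc(U)$ and $\pi_1=\mu_\mc(\hat U)$.

Suppose first that $\eps>1$. The transition density of $\MP_t$ with respect to $\mu$, and hence $d\pi_t/d\mu$, has logarithm at most $2(\kappa+1+t\eps)$ in absolute value. So $|\log(d\pi_1/d\pi_0)|\le(4\kappa+6)\eps\le Ce^{\kappa/3}\eps$.

Now suppose that $\eps\le1$. Then every $K_t$ satisfies \eqref{eq:adm} with $M=e^{\kappa+3}$. Let $J$ be a positive integer and let $|t'-t|=1/J$. Put
\[
 \delta=e^{2\eps/J}-1,\qquad\Lambda=\|d\pi_{t'}/d\pi_t\|_\infty\le M^4 .
\]
We have $|\MP_{t'}(x,\cdot)-\MP_t(x,\cdot)|\le\delta\,\MP_t(x,\cdot)$ as measures. Given a measurable set $A$, define $h=\sum_{i\ge0}\MP_t^i(\one_A-\pi_t(A))$. The series converges uniformly by \eqref{eq:doeblin}. The function $h-\MP_th=\one_A-\pi_t(A)$ has $L^1(\pi_t)$ norm at most $2\pi_t(A)$. By the stationarity of $\pi_{t'}$ and Theorem \ref{thm:gradient},
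\begin{align*}
 \pi_{t'}(A)-\pi_t(A)
 &=\int(\MP_{t'}h-\MP_th)\,d\pi_{t'}
 =\iint(h(y)-h(x))\,\pi_{t'}(dx)(\MP_{t'}-\MP_t)(x,dy)\\
 &\le\delta\Lambda\iint|h(y)-h(x)|\,\pi_t(dx)\MP_t(x,dy)
 \le CM^{1/3}\delta\Lambda\,\pi_t(A).
\end{align*}
Since $A$ is arbitrary, $\Lambda\le1+CM^{1/3}\delta\Lambda$. For large $J$ this gives $\Lambda\le(1-CM^{1/3}\delta)^{-1}$. We multiply these bounds along the grid $0,1/J,\dots,1$, once in each direction, and obtain
\[
 \Bigl\|\log\frac{d\pi_1}{d\pi_0}\Bigr\|_\infty\le-J\log\bigl(1-CM^{1/3}(e^{2\eps/J}-1)\bigr).
\]
As $J\to\infty$, the right-hand side tends to $2CM^{1/3}\eps$. Since $M^{1/3}=e\cdot e^{\kappa/3}$, the proof is complete. \qed

\subsection{Proof of Corollary \ref{cor:modulus}}
Let $M$ be as in \eqref{eq:cases}, and put $L=\min\{m,M^{1/3}\}$.

\paragraph{Upper bound.}
The bound $C\eps M^{1/3}$ follows from Theorem \ref{thm:upper} and Proposition \ref{prop:range}. The bound $4\eps m$ is O'Cinneide's \cite{OC}, and we recall why it holds. By the Markov chain tree theorem, the stationary probabilities are proportional to sums of products of at most $m-1$ transition probabilities. Each transition probability changes by a factor of at most $e^{2\eps}$. So each stationary probability changes by a factor of at most $e^{4\eps(m-1)}$.

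\paragraph{Lower bound.}
If $L<1200$, take the uniform distribution on $\{0,1\}$, $U=0$ and $\hat U(x,y)=\eps(y-x)$. The distance between the stationary distributions is $\frac12\tanh(\eps/2)\ge c\min\{1,\eps L\}$.

If $L\ge1200$, apply Theorem \ref{thm:lower} with $n=\lfloor L/6\rfloor$ and $\theta=200/n\le1$. The space has $6n\le m$ points, and $d_\tv(\mu_\mc(U_\theta),\mu_\mc(U_{-\theta}))\ge1/2$. Divide $[-\theta,\theta]$ into $J=\lceil4\theta/\eps\rceil$ equal intervals. The utilities at the two ends of each interval differ by an additive function of norm at most $\eps$. By the triangle inequality, for some interval their stationary distributions are at distance at least $1/(2J)\ge c\min\{1,\eps L\}$. \qed

\section{Proof for Section \ref{sec:iterates}}
\subsection{Proof of Theorem \ref{thm:iterates}}
Let $k$ be the largest multiple of $80$ with $k^4\le M$. Let $w$ be the largest odd integer with $w^5\le k^2$, and put $b=w^2$. For large $M$ we have $k\ge3200$, $b\le k/2$ and $kw\ge cM^{1/4+1/10}=cM^{7/20}$. Set
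\[
 J=(k/80)^2,\qquad t=Jk\le M^{3/4}.
\]

\paragraph{The graph.}
The vertices are a root $o$, path vertices $v_1,\dots,v_{k-b}$, and counter vertices
\[
 (j,z,s)\in\{1,\dots,b\}\times\{-w,\dots,w\}\times\{-1,1\},
\]
of which there are at most $6w^3$. The feature is the third coordinate at a counter vertex and $0$ elsewhere. With $s'$ ranging over $\{-1,1\}$, the arrows are
\begin{gather*}
 o\to(1,s',s'),\qquad (j,z,s)\to\bigl(j+1,\ z+s'\one\{|z|<w\},\ s'\bigr)\quad\text{for }j<b,\\
 (b,z,s)\to v_3\ \text{ if }z>0,\qquad(b,z,s)\to v_1\ \text{ if }z\le0,\qquad v_1\to v_2\to\dots\to v_{k-b}\to o .
\end{gather*}
The measure $\mu_\rf$ gives mass $9/10$ to $o$. It spreads mass $1/20$ uniformly over the counter vertices and mass $1/20$ uniformly over the path vertices. The hypotheses of Lemma \ref{lem:embed} hold. We first study the chain $\MQ_\theta$ started at $o$, which always follows the arrows.

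\paragraph{One lap.}
Between two visits to $o$, the second coordinate performs a $\pm1$ random walk from $0$ whose steps have mean $\tanh\theta$. The walk stops at the time $\tau$ when it reaches $\pm w$ or has made $b$ steps. Its final value $z$ is odd, so $\xi=\sgn z\in\{-1,1\}$. The lap takes exactly $k-\xi$ steps.

The likelihood ratio of the stopped walk with respect to $\theta=0$ is $e^{\theta z}(\cosh\theta)^{-\tau}$. By symmetry,
\[
 \E_\theta\,\xi=\E_0\bigl[\sinh(\theta|z|)\,(\cosh\theta)^{-\tau}\bigr],
\]
which is a continuous odd function of $\theta$. Wald's identity gives $\E_0z^2=\E_0\tau\ge w^2\Pr_0(|z|<w)$, and clearly $\E_0z^2\ge w^2\Pr_0(|z|=w)$. Hence $\E_0z^2\ge w^2/2$ and $\E_0|z|\ge w/2$. For $0\le\theta\le1/w$ we have $(\cosh\theta)^\tau\le e^{\theta^2w^2/2}\le2$, and so $\E_\theta\,\xi\ge\theta w/4$. By the intermediate value theorem, we can fix $\theta$ with
\[
 0<\theta\le\frac{3200}{kw}\qquad\text{and}\qquad\E_\theta\,\xi=\frac{800}k .
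\]
In particular $\|U_\theta-U_{-\theta}\|_\infty\le4\theta\le CM^{-7/20}$.

\paragraph{Many laps.}
The $J$th return to $o$ occurs at time $t-\Sigma$, where $\Sigma$ is a sum of $J$ independent copies of $\xi$. Under $\MQ_{\pm\theta}$, this sum has mean $\pm k/8$ and variance at most $J$. By Chebyshev's inequality, with probability at least $0.99$ we have $0<\Sigma<k/4$ under $\MQ_\theta$, and likewise $-k/4<\Sigma<0$ under $\MQ_{-\theta}$.

Let $H^+$ be the set of endpoints of directed walks that start at $o$ and have length in $(0,k/4)$. Let $H^-$ be the set of starting points of directed walks that end at $o$ and have length in $(0,k/4)$. These sets are disjoint, since every lap has length at least $k-1$. We have shown that
\[
 \MQ_\theta^t(o,H^+)\ge0.99,\qquad\MQ_{-\theta}^t(o,H^-)\ge0.99 .
\]

\paragraph{Comparison with MCHF.}
By Lemma \ref{lem:embed}, we can couple $\MP_{U_{\pm\theta}}$ with $\MQ_{\pm\theta}$ so that they agree until the former first ignores the arrows. At each of the $b$ steps of a lap that enter a counter vertex, this has conditional probability at most $120w^3/M$. At each of the other steps, of which there are at most $k$, it has conditional probability at most $40k/M$. The first $2J$ laps cover the time interval $[0,t]$. So the coupling fails by time $t$ with probability at most
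\[
 2J\cdot\frac{120w^5+40k^2}{M}\le\frac{320Jk^2}{M}=\frac{k^4}{20M}\le\frac1{20}.
\]
The chain started from $\mu_\rf$ begins at $o$ with probability $9/10$. Therefore
\[
 \mu_\rf\MP_{U_{\pm\theta}}^t(H^\pm)\ge1-0.1-0.05-0.01=0.84 .
\]
Since $H^+$ and $H^-$ are disjoint, the total variation distance is at least $0.68$. \qed

\section{Proof for Section \ref{sec:compare}}
\subsection{Proof of Proposition \ref{prop:nl}}
Regard utilities as integral operators on $L^2(\mu_\rf)$, and let $^\star$ denote the adjoint. The densities $(p,q)$ of the two players at the equilibrium for $U$ satisfy $\log p=U^\star q$ and $\log q=-Up$, up to additive constants. The same holds for $(\hat p,\hat q)$ and $\hat U=U+E$. The terms that involve $U$ cancel in the sum
\[
 \langle\hat p-p,\log\hat p-\log p\rangle+\langle\hat q-q,\log\hat q-\log q\rangle
 =\langle\hat q,E(\hat p-p)\rangle-\langle\hat q-q,E\hat p\rangle .
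\]
Put $a=\|\hat p-p\|_1$ and $b=\|\hat q-q\|_1$. By Pinsker's inequality, the left-hand side is at least $a^2+b^2\ge(a+b)^2/2$. The right-hand side is at most $\|E\|_\infty(a+b)$. Hence $a/2\le\|E\|_\infty$. \qed

\subsection{Proof of Proposition \ref{prop:six}}
We use pairs of nearly opposite rankings, following McGarvey \cite{McG}. Fix $a\in\mathbb Z_3$. The arrows that leave phase $a$ form $n$ vertex-disjoint groups. Group $j$ consists of the two tails $(i,s,a)$ with $[i+s]=j$, the two heads $(j,\pm1,a+1)$, and all four arrows from these tails to these heads. Treat every remaining vertex as a group by itself.

The first ranking lists the groups one after another, with tails below heads inside each group. The second ranking reverses the order of the groups, of the two tails in each group, and of the two heads in each group, but keeps tails below heads. The two rankings agree exactly on the pairs joined by an arrow that leaves phase $a$.

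Doing this for each $a$ gives six rankings. If $x\to y$, then four of them place $y$ above $x$. If $x\ne y$ are not adjacent, then three of them do. Thus $\mathcal P(x\prec y)-1/2=(A(x,y)-A(y,x))/6$. \qed

\subsection{Proof of Corollary \ref{cor:samples}}
By Theorem \ref{thm:lower}, the two stationary distributions are at distance at least $1/2$. The learner therefore identifies the utility with probability at least $3/4$ in both cases, so the two laws of its transcript are at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

Two Bernoulli distributions whose logits differ by at most $4\theta$ have KL divergence at most $(4\theta)^2/8=2\theta^2$. The chain rule then gives $2N\theta^2\ge1/2$, that is, $N\ge(n/400)^2\ge c\,e^{2R/3}$. \qed

\end{document}
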